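# The shell structure of optimal quantisers for spherically symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zador's theorem describes optimal $n$-point quantisers in $\mathbb R^d$ when $n^{1/d}$ is large. We study what replaces it when $n^{1/d}$ tends to a finite limit $\lambda$. For the uniform distribution in a ball, any distortion exponent $s>0$ and any $\lambda$ outside an explicit discrete set, we prove that the optimal distribution of a random quantiser is, in all large dimensions, unique and carried by exactly $K(\lambda)$ concentric spheres. The number of spheres, their radii and their weights are governed by the iteration $x\mapsto x-2/x$ started at $\lambda$. New spheres appear at $\lambda=2,\ 1+\sqrt3,\ldots$ For the normal distribution, the transitions begin at $2e^{-3/8}$ and accumulate at $\sqrt3$, where the number of spheres becomes unbounded. For the ball and $s=2$, a single sphere remains exactly optimal up to $n=(1.674\ldots+o(1))\,2^d$. The first transition also occurs for optimal non-random quantisers of the ball: for $\lambda<2$ every Voronoi cell is concentrated at the boundary, whereas for $\lambda>2$ a second layer of $(\lambda-2/\lambda+o(1))^d$ cells forms behind a gap.

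**keywords:** quantisation, distortion, spherically symmetric distribution, phase transition, equivalence theorem, log-concavity

## 1. Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$, $U\sim\mu$ and $s>0$. The distortion of an $n$-point set $\mathbf X_n$ is $D_{\mu,s}(\mathbf X_n)=\mathsf E\{\min_{\mathbf x\in\mathbf X_n}\|U-\mathbf x\|^s\}$. A random quantiser consists of $n$ independent points with a common distribution $\mathbb P$. We write $D_{\mu,s}(\mathbb P^{[n]})$ for its expected distortion, and call $\mathbb P$ *optimal* if it minimises this quantity among all probability measures on $\mathbb R^d$. For fixed $d$ and $n\to\infty$, Zador's theory [2, 15] spreads the points according to a density.

For spherically symmetric $\mu$ and practical sample sizes, Pronzato and Zhigljavsky [8] found a different picture. With an equivalence theorem and a numerical algorithm, they observed that the optimal $\mathbb P$ lives on one sphere, then on two, then on more as $n$ grows. For the unit ball and $s=2$, their first transition lies close to $n=2^{d+1}$. Such mixtures also enter their designs for the cube [9]. Their asymptotic theorem optimises over single spheres only, and they present even the asymptotic optimality of a sphere among all random quantisers as an empirical conclusion.

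This paper proves that picture in high dimension and makes it explicit. Let $\mu$ be uniform in the unit ball and $n^{1/d}\to\lambda>1$. Run the iteration
$$x_1=\lambda,\qquad x_{k+1}=x_k-2/x_k$$
until $x_{K+1}\le1$, and suppose that $x_{K+1}\ne1$. For all large $d$, the optimal distribution is then unique and is a mixture of *exactly* $K$ uniform distributions on spheres. The $k$-th sphere has radius $\sqrt{x_k^2-1}/\lambda+o(1)$ and receives $(x_k+o(1))^d$ points on average, whatever the value of $s$. Theorem 3.1 gives this result for a family of targets that includes the normal distribution, and Theorem 3.2 shows where finite mixtures break down. Corollary 4.1 extends the exact optimality of one sphere down to sample sizes independent of $d$, and Theorem 4.1 gives the constant in the first threshold. Theorem 5.1 shows that the threshold $\lambda=2$ and the second sphere are also present in optimal non-random quantisers of the ball.

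Random points on one sphere have long been known to attain the Gaussian distortion–rate function [13]; see [5] for refinements. Results of that kind cannot detect the inner spheres, whose weights are exponentially small. Discrete optimisers and their transitions are familiar in rate–distortion theory [12] and for amplitude-constrained channels [10, 14]. There, finiteness of the support comes from analyticity, which does not identify the number of atoms. The closest analogue of Theorem 4.1 is due to Dytso, Al, Poor and Shamai [1], who determine when one sphere achieves the capacity of such a channel. Their criterion, like ours, compares the sphere with the origin.

Section 2 introduces the sensitivity function and the recursion for the radii. Section 3 treats exponential growth of $n$, Section 4 the single-sphere range, and Section 5 non-random quantisers. Section 6 lists what remains open.

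As in [8], $\mathscr B_d(r)$ and $\mathcal S_{d-1}(r)$ are the ball and the sphere of radius $r$ centred at the origin, and $\mathbb P_r$ is uniform on $\mathcal S_{d-1}(r)$. Limits are taken as $d\to\infty$, possibly along a subsequence. The letter $\kappa$ stands for positive constants, independent of $d$, that may change from line to line.

## 2. Sensitivity function and limiting radii

### 2.1 Definitions and basic properties

Fix $s>0$ and $p\in[2,\infty]$.

- For $p<\infty$, $\mu$ has density proportional to $\exp(-d\|\mathbf u\|^p/p)$, and we set $I=(0,\infty)$ and $g(r)=\exp[(1-r^p)/p]$. The case $p=2$ is $\mathcal N(\mathbf 0_d,\mathbf I_d/d)$.
- For $p=\infty$, $\mu$ is uniform in $\mathscr B_d(1)$, and we set $I=(0,1]$ and $g=1$.

The function $m(r)=r\,g(r)$ increases on $(0,1]$ and has its unique maximum $m(1)=1$ on $I$. The density of $R=\|U\|$ is $\psi(r)=C_d\,m(r)^d/r$, with $C_d^{1/d}\to1$. Each moment of $R$ is bounded in $d$, and for fixed $M$ and $I'\subset I$,
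$$\mathsf E\{(R+1/R)^M;\ R\in I'\}\le\Big[\sup_{I'}m+o(1)\Big]^d.\tag{1}$$

Let $Z$ be the first coordinate of a point with distribution $\mathbb P_1$; its density is proportional to $(1-z^2)^{(d-3)/2}$. Put $Q(z)=\mathsf{Prob}\{Z\ge z\}$ and $\sigma(z)=\sqrt{(1-z_+^2)_+}$. For $d\ge6$, the function $Q$ is $C^2$ and log-concave, and
$$Q\le\sigma^{d-1},\qquad |Q'|+|Q''|\le d^2\sigma^{d-5},\qquad Q^{1/d}\to\sigma\ \text{ uniformly}.\tag{2}$$
One integration by parts gives
$$-\frac{Q'(z)}{Q(z)}\sim\frac{d\,z}{1-z^2}\qquad\text{when }0<z<1\text{ and }d\,z^2\to\infty.\tag{3}$$

We parametrise a distance $t$ from a point $\mathbf u$ of norm $r$ by $y=r^2-t^2$. For $X\sim\mathbb P_\rho$,
$$\mathsf{Prob}\{\|X-\mathbf u\|\le t\}=Q(z_\rho),\qquad z_\rho=z_\rho(r,y)=\frac{\rho^2+y}{2r\rho}.$$
By convention, $z_0=-\infty$ for $y\le0$, $z_0=+\infty$ for $y>0$, and $z_\infty=+\infty$.

### 2.2 A sufficient condition for optimality and uniqueness

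For $\mathbb P=\sum_{k=1}^Kw_k\mathbb P_{\rho_k}$ with $0<\rho_k\le1$, define
$$S(\rho)=\int W\,Q(z_\rho)\,\mathrm d\nu,\qquad W(r,y)=\Big[1-\sum_kw_kQ(z_{\rho_k})\Big]^{n-1},$$
where $\mathrm d\nu=\frac s2(r^2-y)^{s/2-1}\psi(r)\,\mathrm dr\,\mathrm dy$ on $\{r\in I,\ y<r^2\}$. Note that $W=0$ when $r^2-y\ge(r+1)^2$.

The quantity $S(\rho)$ is the expected decrease in distortion when a point of norm $\rho$ is added to $n-1$ points drawn from $\mathbb P$; $nS$ is the sensitivity function of [8]. Apart from uniqueness, the next lemma is the sufficiency part of the equivalence theorem of [8], which follows Kiefer and Wolfowitz [4].

**Lemma 2.1.** *Let $n\ge2$. If $S(\rho)\le S(\rho_1)=\dots=S(\rho_K)$ for all $\rho\ge0$, then $\mathbb P$ is the unique optimal distribution.*

*Proof.* Let $A(\mathbf u,t)=\mathbb P\{\|X-\mathbf u\|\le t\}$, and define $A'$ likewise for an arbitrary $\mathbb P'$. We have
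$$D_{\mu,s}(\mathbb P^{[n]})=\iint s\,t^{s-1}(1-A)^n\,\mathrm dt\,\mu(\mathrm d\mathbf u).\tag{4}$$
The inequality $(1-A')^n\ge(1-A)^n+n(1-A)^{n-1}(A-A')$ is strict unless $A=A'$. Integrating it gives
$$D_{\mu,s}(\mathbb P'^{[n]})\ge D_{\mu,s}(\mathbb P^{[n]})+n\Big[S(\rho_1)-\int S(\|\mathbf x\|)\,\mathbb P'(\mathrm d\mathbf x)\Big]\ge D_{\mu,s}(\mathbb P^{[n]}).$$
In case of equality, $A=A'$ almost everywhere. The analytic function $\mathbf u\mapsto\int e^{-\|\mathbf u-\mathbf x\|^2}(\mathbb P-\mathbb P')(\mathrm d\mathbf x)$ then vanishes on $\mathscr B_d(1)$, hence everywhere. Taking Fourier transforms gives $\mathbb P=\mathbb P'$. ∎

### 2.3 A recursion for the radii

For $\lambda>1$, set
$$h(r)=r^2-\frac1{\lambda^2g(r)^2},\qquad L_q(r)=h(q)\Big(\frac{2r}q-1\Big),\quad 0<q\le1.$$
Thus $h(r)$ has the sign of $\lambda m(r)-1$.

The following heuristic explains these functions. Among $\sigma(\gamma)^{-d}$ random points on $\mathcal S_{d-1}(\rho)$, the nearest to $\mathbf u$ has $y\approx2r\rho\gamma-\rho^2$. Each sphere is therefore a straight line in the $(r,y)$-plane. An additional point of norm $\sqrt y$ captures a mass of about $[g(r)\sqrt{r^2-y}]^d$, and at an optimum this cannot be much larger than $1/n$. So the upper envelope of the lines must dominate $h$ wherever $h>0$. A sphere whose cells sit at a contact point $q$ has radius $\sqrt{h(q)}$, and its line is $L_q$.

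With $G=g^{-2}$, Taylor's formula gives
$$L_q(r)-h(r)=(q-r)^2\Big[\frac{F(r,q)}{\lambda^2}-1\Big],\tag{5}$$
where
$$F(r,q)=\int_0^1(1-\tau)\,G''(q+\tau(r-q))\,\mathrm d\tau+\frac{2G(q)/q-G'(q)}{q-r}.$$
For $p=\infty$, $F(r,q)=2/[q(q-r)]$. For $p<\infty$, we have $G'''>0$, $G''(1)=2(p+1)$ and $2G(q)/q-G'(q)=2G(q)(1-q^p)/q$.

In all cases $\partial_rF>0$ on $(0,q)$ and $F(q/2,q)=m(q/2)^{-2}$. As $r\uparrow q$, $F(r,q)$ tends to $+\infty$, except when $q=1$ and $p<\infty$, where it tends to $p+1$. Put $\lambda_\infty=\sqrt{p+1}\le\infty$. These facts justify the next definition.

**Definition 2.1.** Let $1<\lambda<\lambda_\infty$ and $r_1=1$. If $\lambda\,m(r_k/2)>1$, let $r_{k+1}$ be the unique solution in $(r_k/2,r_k)$ of $F(r,r_k)=\lambda^2$. Otherwise stop and set $K(\lambda)=k$. We call $\lambda$ *critical* if $\lambda\,m(r_K/2)=1$, and we write $a_k=\sqrt{h(r_k)}$.

**Lemma 2.2.** *(i) There are numbers $1=\lambda_0<\lambda_1<\cdots$, tending to $\lambda_\infty$, such that $K(\lambda)=k$ on $(\lambda_{k-1},\lambda_k]$. The critical values are $\lambda_1=1/m(1/2),\lambda_2,\ldots$*

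*(ii) We have $1>a_1>\dots>a_K>0$, and for $2\le k\le K$,*
$$L'_{r_k}<h'(r_k)<L'_{r_{k-1}}.\tag{6}$$
*The envelope $L=\max_kL_{r_k}$ equals $h$ at $r_k$, where only the lines of index $k$ and, if $k\ge2$, $k-1$ are active. At every other $r\in I$ with $h(r)\ge0$ we have $L(r)>h(r)$, except at $r=r_K/2$ when $\lambda$ is critical.*

*Proof.* (ii) The inequalities (6) follow by differentiating (5) at $r=q$ and at the root of $F=\lambda^2$. Also $a_{k+1}^2=L_{r_k}(r_{k+1})\in(0,a_k^2)$.

The slopes decrease with $k$, and consecutive lines meet at the $r_k$. Hence $L=L_{r_k}$ on $[r_{k+1},r_k]$, $L=L_1$ on the right of $1$, and $L=L_{r_K}$ on the left of $r_K$. By (5), $L>h$ between consecutive $r_k$ and for $r>1$. If $r<r_K$ and $h(r)\ge0$, then $r\ge r_K/2$, so that $F(r,r_K)\ge m(r_K/2)^{-2}\ge\lambda^2$. Equality holds only in the stated case.

(i) The $r_k$ exceed the root of $\lambda m=1$ in $(0,1)$. If the recursion never stopped, they would converge to a point of $(0,1)$ and $F(r_{k+1},r_k)$ would tend to infinity. So $K(\lambda)<\infty$.

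We next show that a root $r\in(q/2,q)$ of $F(r,q)=\lambda^2$ increases with $q$. The slope $b=2h(q)/q$ of $L_q$ is the mean of $h'$ over $[r,q]$, and $0<b\le h'(q)$. Since $h'(x)/x$ is non-increasing, $b\ge h'(q)(r+q)/(2q)$. Therefore
$$q\,\partial_qL_q(r)=h'(q)(2r-q)-rb\le-\frac{h'(q)(q-r)(2q-r)}{2q}<0.$$
By (5), $\partial_qF<0$ at the root, which is thus a smooth increasing function of both $q$ and $\lambda$.

Suppose that $r_k$ is defined exactly for $\lambda\in(\lambda_{k-1},\lambda_\infty)$ and is continuous and non-decreasing there. Suppose also that $\lambda m(r_k)\to1$ at the left end and $r_k\to1$ at the right end. All this holds for $k=1$. Then $\lambda m(r_k/2)$ increases strictly from a limit below $1$ to $\lambda_\infty m(1/2)$, which exceeds $1$ because $F(1/2,1)<\lambda_\infty^2$. It equals $1$ at a unique $\lambda_k$.

The same properties now hold for $r_{k+1}$. Indeed, $r_{k+1}-r_k/2\to0$ as $\lambda\downarrow\lambda_k$, and $r_{k+1}\to1$ as $\lambda\uparrow\lambda_\infty$ because $F(r,1)<\lambda_\infty^2$ for each $r<1$. Finally, $\lambda_k\to\lambda_\infty$ since $K(\lambda)$ is always finite. ∎

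## 3. Optimal random quantisers for $n$ growing exponentially with $d$

Assume that $n^{1/d}\to\lambda\in(1,\lambda_\infty)$ and write $K=K(\lambda)$. We construct a mixture of $K$ spheres that satisfies the condition of Lemma 2.1 exactly.

### 3.1 The exponential order of the sensitivity function

Put $c_k=a_k/r_k$, so that $\sigma(c_k)=1/[\lambda m(r_k)]$. Consider parameters $\theta=(\rho_1,\dots,\rho_K,\gamma_2,\dots,\gamma_K)$ in a small compact neighbourhood of $\theta^0=(a_1,\dots,a_K,c_2,\dots,c_K)$, and set $\gamma_1=c_1$. With $\theta$ we associate the mixture having radii $\rho_k$ and weights
$$w_k=\sigma(\gamma_k)^{-d}/n\quad(k\ge2),\qquad w_1=1-\sum_{k\ge2}w_k.$$
Since $m(r_k)<1$ for $k\ge2$, we have $w_1\to1$. Thus $(nw_k)^{1/d}\to1/\sigma(\gamma_k)$ for every $k$. Define
$$\ell_k(r)=2r\rho_k\gamma_k-\rho_k^2,\qquad\ell_\theta=\max_k\ell_k,\qquad\mathcal E_\theta=\{(r,y):r\in I,\ y\ge\ell_\theta(r)\}.$$
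At $\theta^0$ we have $\ell_k=L_{r_k}$. Finally, let
$$J_\rho(r,y)=m(r)\,\sigma(z_\rho),\qquad\widehat J(r,y)=m(r)\,\sigma(\sqrt{y_+}/r).$$

The function $J$ is upper semicontinuous in $(\rho,r,y)\in[0,\infty]\times I\times\mathbb R$, and $J_\rho\le\widehat J$. For $0\le y<r^2$, equality holds only when $\rho=\sqrt y$, and
$$\widehat J(r,y)^2=\lambda^{-2}-g(r)^2\,[y-h(r)].\tag{7}$$
Where $h(r)<0$ we have $\widehat J\le m(r)<1/\lambda$. Lemma 2.2 therefore gives
$$J_\rho\le1/\lambda\ \text{ on }\mathcal E_{\theta^0},\quad\text{with equality exactly at }(\rho,r,y)=(a_k,r_k,a_k^2),\ k\le K.\tag{8}$$
For critical $\lambda$ there is one more point of equality, $(0,r_K/2,0)$.

**Lemma 3.1.** *Let $\theta^{(d)}\to\theta$ and $\rho^{(d)}\to\rho\in[0,\infty]$, and let $W$ and $S$ correspond to $\theta^{(d)}$. For every closed subset $\mathcal F$ of $I\times\mathbb R$,*
$$\limsup\Big[\int_{\mathcal F}W\,\sigma(z_{\rho^{(d)}})^{d-5}(r+1/r)^2\,\mathrm d\nu\Big]^{1/d}\le\max_{\mathcal F\cap\mathcal E_\theta}J_\rho.$$
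*In particular $\limsup S(\rho^{(d)})^{1/d}\le\max_{\mathcal E_\theta}J_\rho$. If $0<\rho<\infty$, then $S(\rho^{(d)})^{1/d}$ converges to this maximum.*

*Proof.* By (1), the region $r\notin[\epsilon,1/\epsilon]$ contributes a term whose $d$-th root is asymptotically as small as we please when $\epsilon$ is small. On the remaining part of the support of $W$, the pair $(r,y)$ ranges over a bounded set, and
$$z_{\rho_k}-\gamma_k=\frac{y-\ell_k(r)}{2r\rho_k}.$$
Fix $\epsilon'>0$. If $y\le\ell_\theta(r)-\epsilon'$, then (2) shows that some $nw_kQ(z_{\rho_k})$ is exponentially large, so $W\le\exp(-e^{\kappa d})$. If $y\ge\ell_\theta(r)+\epsilon'$, all these terms are exponentially small, so $W\to1$ uniformly.

For the upper bound, use $W\le1$ and $\psi\,\sigma^{d-5}\le C_dJ^{d-5}/r$ on $\{y\ge\ell_\theta(r)-\epsilon'\}$. Then let $\epsilon'$ and $\epsilon$ tend to zero, using upper semicontinuity. For the lower bound, integrate over a small open subset of $\{\ell_\theta(r)<y<r^2\}$ close to a maximiser of the continuous function $J_\rho$. ∎

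### 3.2 Local log-concavity

Exponential estimates cannot distinguish one sphere from a cluster of nearby spheres. The next lemma does so. We use Prékopa's theorem [7]: integrating some of the variables out of a log-concave function leaves a log-concave function. The idea is to choose coordinates in which the integrand of $S$ is jointly log-concave.

**Lemma 3.2.** *There is $\delta>0$ such that, for all large $d$ and all $\|\theta-\theta^0\|\le\delta$, we have $(\log S)''<0$ on each interval $[a_k-\delta,a_k+\delta]$.*

*Proof.* It suffices to show that $(\log S)''(\rho^{(d)})<0$ eventually, whenever $\theta^{(d)}\to\theta^0$ and $\rho^{(d)}\to a_k$.

*Coordinates.* Near $(r_k,a_k^2)$, put $c=z_{\rho_k}(r,y)$. Put $c'=z_{\rho_{k-1}}(r,y)$ if $k\ge2$, and $c'=-r$ if $k=1$. At $\theta^0$, the level line of $c$ through $(r_k,a_k^2)$ is $L_{r_k}$, and that of $c'$ is $L_{r_{k-1}}$ or vertical. These lines are transversal, so $(c,c')$ are local coordinates, smooth in $\theta$.

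Increasing $c$ with $c'$ fixed moves the point to the right along $L_{r_{k-1}}$, or upwards if $k=1$. Increasing $c'$ with $c$ fixed moves it to the left along $L_{r_k}$. By (5)–(7), at the contact point,
$$\partial_c\log\widehat J<0,\qquad\partial_{c'}\log\widehat J<0,\tag{9}$$
except that $\partial_{c'}\log\widehat J=0$ when $k=1$ and $p<\infty$.

Let $(c_0,c_0')$ be the coordinates of the contact point at $\theta^0$, and substitute
$$c=c_0+v+\beta v^2,\qquad c'=c_0'+v'+\beta v'^2.$$
Here $\beta$ is large and $\eta\le1/(4\beta)$ is small; both are fixed below. The pair $(v,v')$ ranges over the box $B=[-\eta,\eta]^2$, restricted to $v'\ge0$ when $k=1$ and $p=\infty$.

Let $S_0$ be the integral defining $S$, restricted to $B$, with only the spheres $k$ and $k-1$ retained in $W$. Setting $w_0=0$ and $z=z_\rho$, we have $S_0(\rho)=C_d\int_Be^{\Phi}\,\mathrm dv\,\mathrm dv'$, where
$$\Phi(\rho,v,v')=(n-1)\log[1-w_kQ(c)-w_{k-1}Q(c')]+d\log m(r)+\log Q(z)+\Phi_0(v,v')$$
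and $\Phi_0$ has second derivatives bounded uniformly in $d$.

*Concavity.* For large $d$,
$$\frac{\mathrm d^2}{\mathrm dv^2}Q(c)=-Q'(c)\Big[\frac{(d-3)\,c\,(1+2\beta v)^2}{1-c^2}-2\beta\Big]\ge0,\tag{10}$$
and likewise for $Q(c')$ if $k\ge2$. The first term of $\Phi$ is therefore concave. Using $(\log Q)''\le0$ and (3), we obtain, for Hessians in $(\rho,v,v')$,
$$\nabla^2\Phi\preceq d\,[H+o(1)],\qquad H=\nabla^2\log m(r)-\frac z{1-z^2}\nabla^2z.$$

The matrix $H$ does not depend on $d$ and is continuous in $(\theta,\rho,v,v')$. Since $J_{a_k}$ and $\widehat J$ have the same gradient at the contact point, the value of $H$ at $(\theta^0,a_k,0,0)$ is
$$H_0+2\beta\,\mathrm{diag}\big(0,\ \partial_c\log\widehat J,\ \partial_{c'}\log\widehat J\big),$$
with $H_0$ independent of $\beta$. The $(\rho,\rho)$ entry of $H_0$ is negative, because $\partial_\rho^2z=y/(r\rho^3)>0$. When (9) holds, the matrix is thus negative definite for large $\beta$.

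In the exceptional case $k=1$, $p<\infty$, we have $z=a_1c/\rho+(\rho^2-a_1^2)/(2r\rho)$ at $\theta^0$. The block of $H_0$ in the variables $(\rho,r)$ is
$$\begin{pmatrix}-\lambda^2&a_1\lambda^2\\a_1\lambda^2&-p\end{pmatrix},$$
with determinant $\lambda^2(p+1-\lambda^2)>0$. This block is negative definite, and the same conclusion follows.

Fix such a $\beta$, then take $\eta$ small. For large $d$, the function $\Phi+\kappa d\rho^2$ is concave on $[a_k-\eta,a_k+\eta]\times B$. Prékopa's theorem gives $(\log S_0)''(\rho^{(d)})\le-\kappa d$.

*Remainder.* For small $\eta$, the lines of the omitted spheres pass strictly below the region $B$. Restoring these spheres multiplies $W$ on $B$ by a factor $1+O(e^{-\kappa d})$ that does not depend on $\rho$.

For $j\le2$, we have $\partial_\rho^jQ(z)=O(d^j)\,Q(z)$ on $B$ by (3), and $\partial_\rho^jQ(z)=O(d^2)(r+1/r)^2\sigma(z)^{d-5}$ on the whole support of $W$ by (2). By Lemma 3.1 and (8), the complement of $B$ contributes at most $(1/\lambda-\kappa)^d$ to $|S^{(j)}(\rho^{(d)})|$, whereas $S(\rho^{(d)})^{1/d}\to1/\lambda$. Hence, at $\rho^{(d)}$,
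$$S^{(j)}=S_0^{(j)}+O(e^{-\kappa d})\,S_0,\qquad S_0^{(j)}=O(d^j)\,S_0\qquad(j\le2).$$
It follows that $(\log S)''=(\log S_0)''+o(1)<0$. ∎

### 3.3 The optimal distribution

**Theorem 3.1.** *Let $2\le p\le\infty$, $s>0$, $K\ge1$ and $n^{1/d}\to\lambda\in(\lambda_{K-1},\lambda_K)$. For all large $d$ there is a unique optimal distribution. It is a mixture of exactly $K$ spheres,*
$$\mathbb P^*=\sum_{k=1}^Kw_k\,\mathbb P_{\rho_k},\qquad\text{with}\quad\rho_k\to a_k\quad\text{and}\quad(nw_k)^{1/d}\to\lambda\,m(r_k).$$

*Proof.* Take $\delta$ in Lemma 3.2 so small that the intervals $I_k=[a_k-\delta,a_k+\delta]$ are disjoint and contained in $(0,1)$. For large $d$, $S$ has a unique maximiser $\widehat\rho_k(\theta)$ on $I_k$, which is therefore continuous in $\theta$. We look for a zero of the continuous map
$$T_d(\theta)=\Big(\big(\widehat\rho_k-\rho_k\big)_{k\le K},\ \big(S(\widehat\rho_k)^{1/d}-S(\widehat\rho_1)^{1/d}\big)_{2\le k\le K}\Big)\in\mathbb R^{2K-1}.$$

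*The limit of $T_d$.* For $k\ge2$, let $(\widehat r_k,\widehat y_k)$ be the intersection of $\ell_{k-1}$ and $\ell_k$. Let $\widehat r_1$ be the maximiser of $\widehat J(r,\ell_1(r))$ for $r\in I$ near $1$, and put $\widehat y_1=\ell_1(\widehat r_1)$. By (5) and (7), $\widehat r_1=1$ if $p=\infty$, and $\widehat r_1$ is a non-degenerate interior maximum if $p<\infty$. All these points are smooth functions of $\theta$ near $\theta^0$.

By (8) and compactness, the maximisers of $J_\rho(r,y)$ over $I_k\times\mathcal E_\theta$ tend to $(a_k,r_k,a_k^2)$ as $\theta\to\theta^0$. Near that point, $\widehat J$ decreases in $y$, and $r\mapsto\widehat J(r,\ell_\theta(r))$ increases before $\widehat r_k$ and decreases after it; for $k\ge2$ this follows from (6) and (7). The maximiser is thus unique and equal to $(\sqrt{\widehat y_k},\widehat r_k,\widehat y_k)$.

Lemma 3.1 applies to arbitrary convergent sequences. So $T_d$ converges, uniformly near $\theta^0$, to the smooth map
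$$T(\theta)=\Big(\big(\sqrt{\widehat y_k}-\rho_k\big)_{k\le K},\ \big(\widehat J(\widehat r_k,\widehat y_k)-\widehat J(\widehat r_1,\widehat y_1)\big)_{2\le k\le K}\Big),$$
and $T(\theta^0)=0$.

*The derivative $T'(\theta^0)$ is invertible.* Let $\partial$ denote differentiation along a vector in its kernel. From $\widehat y_1=2\widehat r_1\rho_1a_1-\rho_1^2$ and the first component of $T$, we get $\partial\rho_1=a_1\,\partial\widehat r_1$. If $p=\infty$, this is zero. If $p<\infty$, then $\widehat r_1$ solves
$$r-\rho_1a_1=r^{p-1}(r^2-2r\rho_1a_1+\rho_1^2),$$
whence $a_1\,\partial\rho_1=[1-(p+1)/\lambda^2]\,\partial\widehat r_1$. As $a_1^2=1-1/\lambda^2$, we again get $\partial\widehat r_1=\partial\rho_1=0$. Thus $\partial\ell_1=0$ and $\partial[\widehat J(\widehat r_1,\widehat y_1)]=0$.

Suppose that $\partial\ell_{k-1}=0$. By (6) and (7), $\widehat J$ has a non-zero derivative along $\ell_{k-1}$ at $r_k$. The condition $\partial[\widehat J(\widehat r_k,\widehat y_k)]=0$ therefore forces $\partial\widehat r_k=\partial\widehat y_k=0$. Then $\partial\rho_k=0$, and $\widehat y_k=2\widehat r_k\rho_k\gamma_k-\rho_k^2$ gives $\partial\gamma_k=0$. By induction, the kernel is trivial.

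*Conclusion.* For each small $\epsilon$ and all large $d$, the map $\theta\mapsto\theta-T'(\theta^0)^{-1}T_d(\theta)$ sends the ball $\|\theta-\theta^0\|\le\epsilon$ into itself. Brouwer's theorem yields $\theta^{(d)}\to\theta^0$ with $T_d(\theta^{(d)})=0$.

For this mixture, $S(\rho_1)=\dots=S(\rho_K)$ is the maximum of $S$ on $\bigcup_kI_k$, and its $d$-th root tends to $1/\lambda$. Any sequence $\rho^{(d)}\notin\bigcup_kI_k$ has a subsequence converging in $[0,\infty]$, along which $\limsup S(\rho^{(d)})^{1/d}<1/\lambda$ by Lemma 3.1 and (8). So the condition of Lemma 2.1 holds for all large $d$. ∎

The restriction $\lambda<\lambda_\infty$ cannot be removed.

**Theorem 3.2.** *Let $p<\infty$ and $n^{1/d}\to\lambda\in[\sqrt{p+1},\infty)$. For every $M$ and all large $d$, no mixture of at most $M$ measures $\mathbb P_\rho$ is optimal.*

*Proof.* Suppose that such mixtures $\mathbb P$ are optimal along a subsequence. We may assume that their radii converge to limits $\rho_j\in[0,\infty]$ and that $(nw_j)^{1/d}\to N_j\le\lambda$.

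For $0<\rho_j<\infty$, put $\gamma_j=\sqrt{(1-N_j^{-2})_+}$ and $\ell_j(r)=2r\rho_j\gamma_j-\rho_j^2$. Then $\ell_j(1)\le\gamma_j^2\le h(1)$, with equality throughout only if $\ell_j=L_1$. By (5), $L_1<h$ on $(0,1)$. We can therefore choose $r_0<1$ close to $1$ and $y_0>0$ with $\ell_j(r_0)<y_0<h(r_0)$ for all these $j$. Near $(r_0,y_0)$, every sphere contributes an exponentially small amount to $nA$, with $A$ as in (4).

Let $\rho=\sqrt{y_0}$ and differentiate (4) along $(1-\epsilon)\mathbb P+\epsilon\mathbb P_\rho$ at $\epsilon=0$. The integrand cannot increase where $t>r+1$, so optimality implies
$$\int_{t\le r+1}(1-A)^{n-1}Q(z_\rho)\,\mathrm d\nu\le\int_{t\le r+1}(1-A)^{n-1}A\,\mathrm d\nu\le\frac{\mathsf E\{(R+1)^s\}}n.$$
The left-hand side is at least $[\widehat J(r_0,y_0)-o(1)]^d$, and $\widehat J(r_0,y_0)>1/\lambda$ by (7). This is a contradiction. ∎

### 3.4 Two examples

#### 3.4.1 $\mu$ is uniform in the unit ball

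Here $r_{k+1}=r_k-2/(\lambda^2r_k)$, so $x_k=\lambda r_k$ follows the iteration of the introduction. The critical values satisfy $\lambda_k-2/\lambda_k=\lambda_{k-1}$:
$$\lambda_1=2,\qquad\lambda_2=1+\sqrt3,\qquad\lambda_3\simeq3.332,\qquad\lambda_4\simeq3.852,\qquad\lambda_5\simeq4.315.$$
Since $\lambda_k^2-\lambda_{k-1}^2\to4$, we have $K(\lambda)\sim\lambda^2/4$ as $\lambda\to\infty$. The radii then become dense in $[0,1]$, and the sphere of radius $a_k\approx r_k$ carries about $n\,r_k^d$ points, in line with Zador's uniform limit.

For $d=8$, the computations in [8] give two spheres at $n=10^3$ and four at $n=10^5$. The corresponding values of $K(n^{1/d})$ are two and five.

#### 3.4.2 $\mu$ is a normal distribution

For $p=2$, $r_{k+1}$ is the root in $(r_k/2,r_k)$ of
$$\lambda^2(r_k-r)^2=e^{r^2-1}-(2r/r_k-1)\,e^{r_k^2-1}.$$
The second sphere appears at $\lambda_1=2e^{-3/8}\simeq1.375$ and the third at $\lambda_2\simeq1.59$. Infinitely many transitions take place before $\lambda_\infty=\sqrt3$.

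## 4. Optimality of a single sphere

### 4.1 Sub-exponential growth of $n$

**Proposition 4.1.** *Let $2\le p\le\infty$, $s>0$, $n\to\infty$ and $\log n=o(d)$. For all large $d$, the unique optimal distribution is $\mathbb P_a$ for some $a\sim\sqrt{2\log n/d}$.*

*Proof.* We follow Section 3 with $\Lambda=\log n$ as the large parameter. Put $b=\sqrt{2\Lambda/d}$ and $Q_b(z)=Q(bz)$. From the density of $Z$ and (3), locally uniformly,
$$\Lambda^{-1}\log Q_b(z)\to-z_+^2,\qquad(\log Q_b)'(z)\sim-2\Lambda z\quad(z>0).$$
Moreover, for $j\le2$ and all $z$,
$$|Q_b^{(j)}(z)|\le O(\Lambda^2)(1+|z|)\exp[-(1-5/d)\Lambda z_+^2].\tag{11}$$

Take $\mathbb P=\mathbb P_{b\alpha}$ with $\alpha\in[1/2,3/2]$, and measure $y$ in units of $b^2$. Then
$$\widetilde S(\rho):=\frac{S(b\rho)}{b^2}=\iint\frac s2(r^2-b^2y)^{s/2-1}\,W\,Q_b(z_\rho)\,\psi(r)\,\mathrm dr\,\mathrm dy,\qquad W=[1-Q_b(z_\alpha)]^{n-1}.$$
Let $\alpha\to\alpha_0$ and $\rho\to\rho_0\in[0,\infty]$, put $y_0=2\alpha_0-\alpha_0^2>0$, and fix a small $\epsilon$. We split the domain as follows.

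- The regions $|r-1|>\epsilon$ and $b^2|y|>1/4$ contribute $O(e^{-\kappa d})$, which is smaller than any power of $1/n$. For the first, use (1). In the rest of the second, $W=0$ if $y<0$, and $bz_\rho\ge1/(2r)$ if $y>0$. Outside these regions, $(r^2-b^2y)^{s/2-1}$ is bounded above and below.
- Where $z_\alpha\le1-\epsilon$, we have $W\le\exp(-n^\kappa)\,Q_b(-z_\alpha)$. By (11), this region contributes $O(\exp(-n^\kappa))$.
- Where $z_\alpha>1-\epsilon$, we have $y\ge y_0-O(\epsilon)$ and $z_\rho^2\ge y/r^2$, so the bound (11) is integrable in $y$. Also $W\to1$ where $z_\alpha\ge1+\epsilon$.

Letting $\epsilon\to0$, we find
$$\Lambda^{-1}\log\widetilde S(\rho)\to-\Big(\frac{\rho_0^2+y_0}{2\rho_0}\Big)^2,\tag{12}$$
read as $-\infty$ when $\rho_0\in\{0,\infty\}$.

For $0<\rho_0<\infty$, differentiation in $\rho$ only adds polynomial factors to these bounds. So the part of $\widetilde S$ outside any neighbourhood of $(1,y_0)$ is $O(n^{-\kappa})\widetilde S$, as are its first two derivatives.

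Now let $\alpha_0=\rho_0=1$, and use the coordinates $(v,r)$ defined by $z_\alpha=1+v+v^2$. As in (10), $\log W$ is concave for small $|v|$, because $db^2\to\infty$. We have
$$z=z_\rho=\frac{\alpha(1+v+v^2)}\rho+\frac{\rho^2-\alpha^2}{2r\rho}.$$
At $\alpha=\rho=r=1$, $v=0$, its Hessian in $(\rho,v)$ is $\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$, which is positive definite. Near this point, the Hessian in $(\rho,v,r)$ of the logarithm of the integrand is at most
$$-2\Lambda(1+o(1))\,z\,\nabla^2z-\mathrm{diag}(0,0,d/2)+O(1).$$
Since $d/\Lambda\to\infty$, this is at most $-\kappa\Lambda\mathbf I_3$. Prékopa's theorem and the remainder argument of Lemma 3.2 give $\delta>0$ such that $(\log\widetilde S)''<0$ for $\alpha,\rho\in[1-\delta,1+\delta]$ and all large $d$.

The maximiser of $\widetilde S$ on $[1-\delta,1+\delta]$ is therefore continuous in $\alpha$. By (12) it tends to $\sqrt{2\alpha-\alpha^2}$, which is larger than $\alpha$ for $\alpha<1$ and smaller for $\alpha>1$. So it equals $\alpha$ for some $\alpha=\alpha_d\to1$. By (12) again, this maximiser is global for large $d$, and Lemma 2.1 applies. ∎

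**Corollary 4.1.** *For every $\epsilon\in(0,\lambda_1-1)$ there is $n_0=n_0(p,s,\epsilon)$ such that, whenever $n_0\le n\le(\lambda_1-\epsilon)^d$, the optimal distribution is unique and uniform on a single sphere.*

*Proof.* A sequence of counterexamples with $n\to\infty$ would have $d\to\infty$, and $n^{1/d}\to\lambda\in[1,\lambda_1)$ along a subsequence. This contradicts Proposition 4.1 or Theorem 3.1. ∎

### 4.2 The sharp threshold for $s=2$ when $\mu$ is uniform in $\mathscr B_d(1)$

**Theorem 4.1.** *Let $p=\infty$, $s=2$, and*
$$C_*=\frac{2\,e^{1-\boldsymbol\gamma/3}}{\Gamma(1/3)}\simeq1.674,$$
*where $\boldsymbol\gamma$ is Euler's constant. For every $\epsilon>0$ there is $n_0$ such that a single sphere is optimal when $n_0\le n\le(C_*-\epsilon)2^d$, and no single sphere is optimal when $d\ge n_0$ and $n\ge(C_*+\epsilon)2^d$.*

*Proof.* By Corollary 4.1 and a subsequence argument, we may assume that $n^{1/d}\to\lambda\in[2,\infty]$. Let $Y_j$ be the maximum of $j$ independent copies of $Z$. As in [8, Corollary 2.1], $D_{\mu,2}(\mathbb P_a^{[n]})=\mathsf E\{R^2\}+a^2-2a\,\mathsf E\{R\}\mathsf E\{Y_n\}$, so the best single radius is
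$$a=\frac d{d+1}\,\mathsf E\{Y_n\}.$$
For $\mathbb P_a$, with $R$, $Y=Y_{n-1}$ and $Z$ independent,
$$S(\rho)=\mathsf E\big\{[a^2-\rho^2-2R(aY-\rho Z)]_+\big\}.\tag{13}$$

If $S(0)>S(a)$, moving a little mass to the origin lowers (4), and no single sphere is optimal. This settles the case $\lambda>2$. Indeed, $a$ and $Y$ both tend to $\sqrt{1-\lambda^{-2}}$, the latter in probability, so $S(0)\ge(1/2-o(1))^d$, while $S(a)\le4/n$.

Let $\lambda=2$, so that $K=1$ and $a\to a_1=\sqrt3/2$. The derivative of $D_{\mu,2}(\mathbb P_a^{[n]})$ in $a$ is $-nS'(a)$, hence $S'(a)=0$. Lemmas 3.1 and 3.2, with the critical case of (8), give $S(\rho)\le S(a)$ for all $\rho\ge1/10$ and large $d$.

It remains to treat $\rho\le1/10$. The event $Y<4/5$ has probability at most $\exp(-e^{\kappa d})$ and can be ignored. We use the identities
$$\mathsf E\{(u-vR)_+\}=\frac{u^{d+1}}{(d+1)v^d}\quad(0<u\le v),\qquad\mathsf E\{(1-bZ)^{-d}\}=(1-b^2)^{-(d+1)/2}\quad(0\le b<1).$$
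The second is the volume, relative to the unit ball, of the ellipsoid with polar equation $r=1/(1-b\cos\phi)$. Given $Y\ge4/5$, the conditional expectation in (13) is therefore
$$\frac{a^2}{d+1}\Big(\frac a{2Y}\Big)^d\left[\frac{1-\rho^2/a^2}{\sqrt{1-\rho^2/(aY)^2}}\right]^{d+1}.$$
The bracket is at most $1$, since $2-\rho^2/a^2\ge Y^{-2}$. Thus $\max_{\rho\le1/10}S(\rho)\sim S(0)$.

Define $z_n$ by $Q(z_n)=1/n$, and let $\xi=nQ(Y)$. The density of $\xi$ is at most $e^{-x/2}$ and converges to $e^{-x}$. By (3), $d\,|Y-z_n|\le|\log\xi|$ when $Y\ge4/5$, and
$$d\,(Y/z_n-1)+\tfrac13\log\xi\to0\quad\text{in probability}.$$
In particular $(z_n/Y)^d\le1+\xi^2$ when $Y\ge4/5$. These bounds give uniform integrability, and they apply equally to $Y_n$. Hence $(a/z_n)^d\to e^{\boldsymbol\gamma/3-1}$ and $\mathsf E\{(z_n/Y)^d;\,Y\ge4/5\}\to\Gamma(4/3)$, so that
$$S(0)\sim\frac{e^{\boldsymbol\gamma/3-1}\,\Gamma(1/3)}{4d\,2^d}.$$

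By (3) again, $\int_c^1Q$ is at most $Q(c)/d$ for $c\ge4/5$, and is equivalent to $Q(c)/(4a_1d)$ as $c\to a_1$. Therefore
$$S(a)=2a\,\mathsf E\{R\}\,\mathsf E\{(Z-Y)_+\}\sim\frac1{2nd}.$$
We conclude that $S(0)/S(a)\sim n/(C_*2^d)$. Both assertions follow, the first through Lemma 2.1. ∎

The empirical rule $2^{d+1}$ of [8] thus has the correct exponential rate, and its factor $2$ becomes $C_*$ in the limit.

## 5. Optimal non-random quantisers in the unit ball

In this section $\mu$ is uniform in $\mathscr B_d(1)$, $s>0$ and $n^{1/d}\to\lambda\in(1,\infty)$. We write $r_2=1-2/\lambda^2$ for every $\lambda$.

Call $\mathbf X_n$ *exchange-stable* if its distortion cannot be lowered by replacing one of its points with an arbitrary point of $\mathbb R^d$. Every optimal quantiser has this property. Fix a sequence of exchange-stable sets. Let $\Delta(\mathbf u)$ be the distance from $\mathbf u$ to $\mathbf X_n$, and $V_{\mathbf x}\subset\mathscr B_d(1)$ the Voronoi cell of $\mathbf x$.

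Every cell has positive mass, since an unused point could be moved with profit. All points then lie in the ball, since otherwise projection onto it would lower the distortion. Deleting $\mathbf x$ thus costs at most $2^s\mu(V_{\mathbf x})$, and stability gives
$$\mathcal G:=\sup_{\mathbf y}\int\big(\Delta(\mathbf u)^s-\|\mathbf u-\mathbf y\|^s\big)_+\,\mu(\mathrm d\mathbf u)\le2^s\min_{\mathbf x}\mu(V_{\mathbf x})\le\frac{2^s}n.\tag{14}$$
Comparing insertion with deletion is a standard device in fixed dimension; see [3]. We combine it with two geometric results.

- Rogers [11]: for $d\ge9$ and $T>1$, a ball of radius $T$ can be covered by $O(d^{5/2})\,T^d$ unit balls, with an absolute implied constant.
- Lévy's isoperimetric inequality [6]: among subsets of the sphere with given measure, caps have the smallest $\eta$-neighbourhoods.

**Lemma 5.1.** *Let $\Omega\subset\mathcal S_{d-1}(1)$ satisfy $\mathbb P_1(\Omega)\ge(\omega-o(1))^d$ with $\omega>0$, and lie in a Euclidean ball of radius $b+o(1)$ with $b>0$. If $0<r\le1$, $t>0$ and $\inf_{\mathbf z\in\Omega}\Delta(r\mathbf z)\ge t-o(1)$, then*
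$$\omega\min(r,t/b)\le\liminf\mathcal G^{1/d}\le1/\lambda.$$

*Proof.* Take $0<t'<\min(t,rb)$. By Rogers' bound, some ball of radius $t'$, with centre $\mathbf y$, contains $r\Omega'$ for a set $\Omega'\subset\Omega$ of measure at least $[\omega t'/(rb)-o(1)]^d$. The set $\{r'\mathbf z:\mathbf z\in\Omega',\ r-1/d\le r'\le r\}$ has $\mu$-mass at least $[\omega t'/b-o(1)]^d$. On it, the integrand in (14) is bounded below by a positive constant. Let $t'$ increase to $\min(t,rb)$. ∎

**Theorem 5.1.** *Let $\mathbf X_n$ be exchange-stable, for instance optimal, and fix $0<\epsilon<\min(1,2/\lambda^2)$. There is $\kappa>0$ such that the following hold for all large $d$.*

*(i) If $\lambda<2$, every cell has at most a fraction $e^{-\kappa d}$ of its mass in $\mathscr B_d(1-\epsilon)$.*

*(ii) If $\lambda>2$, every cell has at most a fraction $e^{-\kappa d}$ of its mass in $\{r_2+\epsilon\le\|\mathbf u\|\le1-\epsilon\}$.*

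*(iii) Call a cell inner if at least half of its mass lies in $\mathscr B_d(1-\epsilon)$. If $\lambda>2$, there are $(\lambda-2/\lambda+o(1))^d$ inner cells. All but a fraction $e^{-\kappa d}$ of them satisfy $\big|\|\mathbf x\|-a_2\big|\le\epsilon$, where $a_2=\sqrt{r_2^2-\lambda^{-2}}$.*

*Proof. Step 1: types.* For $t<1/\lambda$, (2) shows that $\{\Delta<t\}$ occupies at most a fraction $nt^{d-1}\to0$ of the unit sphere. Apply Lemma 5.1 to the complement, with $\omega=b=r=1$, and let $t\uparrow1/\lambda$. With (14), this gives
$$\min_{\mathbf x}\mu(V_{\mathbf x})=(1/\lambda+o(1))^d.$$

Consider a non-empty family of compact pieces $V'_{\mathbf x}\subset V_{\mathbf x}$, at most one per cell, whose masses are uniformly at least $(1/\lambda-o(1))^d$. We say that it has *type* $(\rho,r,\tau)$ if
$$\|\mathbf x\|\to\rho,\qquad\|\mathbf u\|\to r,\qquad\|\mathbf u-\mathbf x\|\to\tau,$$
uniformly over the family and over $\mathbf u\in V'_{\mathbf x}$.

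Any such family yields, along a subsequence, a family with a type. To see this, divide the range of each of the three quantities into $d$ intervals. The pigeonhole principle costs a factor at most $d^2$ in the masses and $d^3$ in the number of pieces.

Fix a type. Comparison of volumes gives $r\ge1/\lambda$ and $\tau\ge1/\lambda$. Let $\Omega$ be the set of directions of one piece, and put $\omega=1/(\lambda r)$. Then $\mathbb P_1(\Omega)\ge(\omega-o(1))^d$, and both $\Delta(r\mathbf z)$ and $\|r\mathbf z-\mathbf x\|$ tend to $\tau$ uniformly on $\Omega$.

*Step 2: $\rho^2=r^2-\tau^2$.* This is clear if $\rho=0$. Otherwise, the cosine of the angle between $\mathbf z\in\Omega$ and $\mathbf x$ tends to $c=(r^2+\rho^2-\tau^2)/(2r\rho)$. The squared distance from $r\mathbf z$ to $rc\,\mathbf x/\|\mathbf x\|$ then tends to $\tau^2-(rc-\rho)^2$.

Suppose that $rc\ne\rho$. Then $\Omega$ lies in a ball of radius $b<\tau/r$.

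- If $r<1$, apply Lemma 5.1 at radius $r+\eta$ with $t=\tau-\eta$. For small $\eta$ it gives $\omega(r+\eta)\le1/\lambda=\omega r$, which is impossible.
- If $r=1$, apply it to the $\eta$-neighbourhood of $\Omega$ in the sphere, with $b+\eta$ and $t=\tau-\eta$. By isoperimetry and (2), this neighbourhood has measure at least $(\omega'-o(1))^d$ with $\omega'>1/\lambda$. For small $\eta$ the lemma gives $\omega'\le1/\lambda$, again impossible.

So $rc=\rho$, which is the claim. Every sequence of cells yields a type, and $r^2-\tau^2\le1-\lambda^{-2}$. Hence
$$\max_{\mathbf x\in\mathbf X_n}\|\mathbf x\|^2\le1-\lambda^{-2}+o(1).\tag{15}$$

*Step 3: either $r=1$ or $r\le r_2$.* Suppose that $r<1$. If $\inf_\Omega\Delta\ge t>\tau$ along a subsequence, Lemma 5.1 at radius $1$ with $b=\tau/r$ gives $1/\lambda\ge\omega\min(1,rt/\tau)>\omega r$, a contradiction.

There are therefore $\mathbf z\in\Omega$ and $\mathbf x'\in\mathbf X_n$ with $\|\mathbf z-\mathbf x'\|\le\tau+o(1)$. On the other hand, $\|r\mathbf z-\mathbf x'\|\ge\Delta(r\mathbf z)\to\tau$. The identity
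$$\|r\mathbf z-\mathbf x'\|^2=r\|\mathbf z-\mathbf x'\|^2+(1-r)(\|\mathbf x'\|^2-r)$$
and (15) give $r\le1-\lambda^{-2}-\tau^2\le r_2$. For $\lambda<2$ this is impossible, because $r_2<1/\lambda\le r$.

If (i) or (ii) failed, Step 1 would produce a type with $r$ in the excluded range. Both are therefore proved.

*Step 4: upper bounds in (iii).* Suppose that a family of type $(\rho,r,\tau)$ has at least $(N-o(1))^d$ pieces. They overlap in null sets, so the directions of their union have measure at least $[N/(\lambda r)-o(1)]^d$. Lemma 5.1 with $b=1$ and $t=\tau\le r$ gives
$$N\le r/\tau.\tag{16}$$
For inner cells, take the pieces $V_{\mathbf x}\cap\mathscr B_d(1-\epsilon)$. Their types have $r\le r_2$, so $N\le\lambda r_2=\lambda-2/\lambda$. Equality forces $r=r_2$ and $\tau=1/\lambda$, hence $\rho=a_2$. There are thus at most $(\lambda r_2+o(1))^d$ inner cells, and at most $(\lambda r_2-\kappa)^d$ of them have $\big|\|\mathbf x\|-a_2\big|>\epsilon$.

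*Step 5: lower bound in (iii).* Fix $q\in(1/\lambda,r_2)$. We have $h(q)>0$ and $h(q)-L_1(q)=(1-q)(r_2-q)>0$. For $t>1/\lambda$ close enough to $1/\lambda$, the number $y=q^2-t^2$ therefore exceeds both $0$ and $a_1^2(2q-1)$. It follows that $z_\rho(q,y)>\rho$ for all $\rho\le a_1$.

By Lemma 5.1 with $b=1$, all but a vanishing fraction of $\mathcal S_{d-1}(q)$ lies within distance $t$ of $\mathbf X_n$. We claim that the points whose cells are not inner cover only a vanishing fraction in this way.

Suppose not, and sort these points by norm into $d$ classes. Along a subsequence, some class with $(N+o(1))^d$ points and norms tending to $\rho$ covers a fraction at least $\kappa/d$. By (2), $N\sigma(z_\rho(q,y))\ge1$. The pieces $V_{\mathbf x}\cap\{\|\mathbf u\|\ge1-\epsilon\}$ of this class yield a type with $r>r_2$, hence with $r=1$, $\tau=\sigma(\rho)$ and $\rho\le a_1$. Then (16) gives $N\sigma(\rho)\le1$, which contradicts $z_\rho(q,y)>\rho$.

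So the points of inner cells cover almost all of $\mathcal S_{d-1}(q)$. Each covers at most a fraction $(t/q)^{d-1}$, and their number is at least $(q/t-o(1))^d$. Letting $t\downarrow1/\lambda$ and then $q\uparrow r_2$ completes the proof. ∎

## 6. Conclusions

In high dimension, the optimal random quantiser of the ball moves from a single sphere towards Zador's limit through an infinite sequence of sharp transitions. A one-dimensional recursion, independent of $s$, gives the thresholds, the radii and the exponential order of the weights. For the normal distribution, all these transitions occur before $n^{1/d}$ reaches $\sqrt3$.

Several questions remain open. We have not described the optimum at the critical values $\lambda_k$ with $k\ge2$, nor its shape for the normal distribution beyond $\sqrt3$. The dimension from which the results hold is not explicit. For non-random quantisers, Theorem 5.1 establishes the first gap and the second layer, and we do not know whether the deeper layers follow the same recursion.
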